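# A SHORT CONVERGENCE PROOF FOR TOTAL VARIATION DENOISING BY ITERATED CONDITIONAL EXPECTATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give a short proof of the theorem of Louchet and Moisan on the linear convergence of the TV-ICE denoising scheme, in its original setting (Gaussian noise of standard deviation $\sigma>0$, anisotropic 4-neighbor Total Variation with weight $\lambda>0$). One integration by parts and the Cauchy-Schwarz inequality show that the recursion operator is an $\ell^\infty$ contraction on the whole space of images, so that no invariant set or compactness argument is needed. The proof also gives the explicit rate $2\lambda/(\lambda+\sqrt{\lambda^2+\sigma^2})$, which is independent of the noisy image, of its size and of the initialization.

***Index Terms*** — image denoising; total variation; iterated conditional expectation; contraction; linear convergence.

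## 1. INTRODUCTION

The Total Variation (TV) model of Rudin, Osher and Fatemi (ROF) [1] removes noise without blurring edges, but it tends to turn smooth regions into staircases. In Bayesian terms, it selects the mode of a posterior distribution. Selecting the mean instead (TV-LSE [2]) removes the staircases, at the price of a slow Monte-Carlo computation. Building on the Iterated Conditional Expectation (ICE) principle [3], Louchet and Moisan [4] introduced a cheaper substitute, TV-ICE, in which all pixels are repeatedly replaced by their posterior means given the other pixels. Their main theorem states that this scheme converges linearly, to a limit that does not depend on the starting image. A variant for Poisson noise, not considered here, was later studied in [5].

The only earlier proof of this theorem that we know is that of [4], which has four stages. A covariance formula shows that the recursion operator is monotone. A translation identity and a second differentiation, with respect to the data, show that it is strictly nonexpansive. A symmetry argument provides an invariant compact set. Finally, the operator is asserted to be a contraction on that set. This last stage needs an additional argument, since strict nonexpansiveness on a compact set does not imply a linear rate (consider $\sin$ on $[0,1]$). It can be completed by maximizing the norm of the Jacobian, which is continuous, but the resulting constant is not explicit and depends on the compact set.

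Here we keep the covariance formula and replace the rest by one observation. Let $L$ be the total sensitivity of an updated pixel to its neighbors, and let $\tau^2$ be the conditional variance of that pixel. Then
$$L=1-\frac{\tau^2}{\sigma^2}\qquad\text{and}\qquad 0\le L\le\frac{2\lambda}{\sigma^2}\,\tau .$$
The first relation keeps $L$ away from $1$ unless $\tau$ is small, and in that case the second one makes $L$ small.

The tools are classical. The covariance formula and its sign come from [4, Lemma 1], and the first relation above is an infinitesimal form of the translation argument of [4, Lemma 2]. Integration by parts followed by Cauchy-Schwarz is the usual route to the Cramér-Rao inequality (see [6, Appendix A]). Bounding the total influence of the neighbors by a constant less than $1$ goes back to Dobrushin [7], and is also used for message-passing algorithms [8]. Our contribution is to combine the two relations into a uniform bound on $L$. None of these works is needed to check the proof.

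Section 2 states the theorem and proves it in full. Section 3, which the proof does not use, discusses the rate and other neighborhood systems.

## 2. DEFINITION AND CONVERGENCE OF TV-ICE

### 2.1. The posterior distribution

Let $\Omega\subset\mathbb Z^2$ be a finite rectangle, $v:\Omega\to\mathbb R$ a noisy image, and $\lambda,\sigma>0$. We write $x^c=\Omega\setminus\{x\}$, and $\mathcal N_x$ for the list of the 4 nearest neighbors of $x$, with a periodic or mirror boundary condition. A neighbor that the boundary condition sends back to $x$ itself contributes nothing and is dropped, so that $\mathcal N_x$ has at most four entries. The posterior density associated with the ROF model is
$$\pi(u)\propto\exp\left(-\frac{\|u-v\|_2^2+\lambda\,TV(u)}{2\sigma^2}\right),\qquad TV(u)=\frac12\sum_{x\in\Omega}\sum_{y\in\mathcal N_x}|u(y)-u(x)| .$$

Put $\beta=\lambda/(2\sigma^2)$. Under $\pi$, the density of $u(x)$ given $u(x^c)=w(x^c)$ is proportional to $e^{-V_w}$, where
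$$V_w(s)=\frac{(s-v(x))^2}{2\sigma^2}+\beta\sum_{y\in\mathcal N_x}|s-w(y)| \tag{1}$$
(the dependence on $x$ is left implicit). The recursion operator $F:\mathbb R^\Omega\to\mathbb R^\Omega$ of TV-ICE returns the means of these densities:
$$F(w)(x)=\mathbb E_{u\sim\pi}\big(u(x)\,\big|\,u(x^c)=w(x^c)\big)=\frac{\int_{\mathbb R}s\,e^{-V_w(s)}\,ds}{\int_{\mathbb R}e^{-V_w(s)}\,ds}. \tag{2}$$

### 2.2. The convergence theorem

The following statement is Theorem 1 of [4], with an explicit rate added.

**Theorem 1** *Let $v:\Omega\to\mathbb R$ and $\lambda,\sigma>0$ be arbitrary, and set*
$$\alpha=\frac{2\lambda}{\lambda+\sqrt{\lambda^2+\sigma^2}}\in(0,1).$$
*The operator $F$ has exactly one fixed point $\hat u_{\rm ICE}$. For every $u^0\in\mathbb R^\Omega$, the iterates $u^{n+1}=F(u^n)$ converge linearly to it:*
$$\forall n\ge0,\qquad\|u^{n+1}-\hat u_{\rm ICE}\|_\infty\le\alpha\,\|u^n-\hat u_{\rm ICE}\|_\infty .$$

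### 2.3. The derivative of the recursion operator

Fix a pixel $x$ and an image $w$. Let $X$ be a random variable with density proportional to $e^{-V_w}$. Denote its mean by $m=F(w)(x)$ and its variance by $\tau^2$, and define
$$c_y=\beta\,\mathbb E\big[(X-m)\operatorname{sign}(X-w(y))\big],\qquad y\in\mathcal N_x .$$

**Lemma 1** *For every image $h$,*
$$\frac{d}{d\theta}F(w+\theta h)(x)\Big|_{\theta=0}=\sum_{y\in\mathcal N_x}c_y\,h(y).$$

**Proof** For every $s$ other than the finitely many values $w(y)$, the derivative of $\theta\mapsto e^{-V_{w+\theta h}(s)}$ at $0$ is $S(s)e^{-V_w(s)}$, where
$$S(s)=\beta\sum_{y\in\mathcal N_x}h(y)\operatorname{sign}(s-w(y)).$$
Since $r\mapsto e^{-r}$ is 1-Lipschitz on $[0,\infty)$, the difference quotients are bounded by $4\beta\|h\|_\infty e^{-(s-v(x))^2/(2\sigma^2)}$. By dominated convergence, both integrals in (2) can therefore be differentiated under the integral sign. The quotient rule gives $\mathbb E[XS(X)]-m\,\mathbb E[S(X)]=\sum_y c_y\,h(y)$. □

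**Lemma 2** *The coefficients $c_y$ are nonnegative, and their sum $L$ is at most $\alpha$.*

**Proof** As $X-m$ has mean zero,
$$c_y=\beta\,\mathbb E\Big[(X-m)\big(\operatorname{sign}(X-w(y))-\operatorname{sign}(m-w(y))\big)\Big],$$
and the product inside the expectation is nonnegative because $\operatorname{sign}$ is nondecreasing.

The function $(s-m)e^{-V_w(s)}$ is continuous, piecewise $\mathcal C^1$ and vanishes at $\pm\infty$, so its derivative has integral zero. With (1), this reads
$$1=\mathbb E\big[(X-m)V_w'(X)\big]=\frac{\tau^2}{\sigma^2}+L. \tag{3}$$
On the other hand, the definition of $c_y$ and the Cauchy-Schwarz inequality give $c_y\le\beta\tau$, hence $0\le L\le4\beta\tau$. Squaring and using (3), we obtain
$$L^2\le16\beta^2\tau^2=\frac{4\lambda^2}{\sigma^2}\,(1-L).$$
Thus $L$ is at most the positive root of $\sigma^2z^2+4\lambda^2z-4\lambda^2$, which is $\alpha$. □

### 2.4. Proof of Theorem 1

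Let $w,h$ be two images and $x$ a pixel. By Lemmas 1 and 2, applied at each image $w+\theta h$, the function $\theta\mapsto F(w+\theta h)(x)$ is differentiable on $\mathbb R$, and its derivative is at most $\alpha\|h\|_\infty$ in absolute value. The mean value theorem gives
$$\|F(w+h)-F(w)\|_\infty\le\alpha\,\|h\|_\infty . \tag{4}$$
So $F$ is a contraction of the complete space $(\mathbb R^\Omega,\|\cdot\|_\infty)$, and Banach's theorem provides a unique fixed point $\hat u_{\rm ICE}$. Taking $w=\hat u_{\rm ICE}$ and $h=u^n-\hat u_{\rm ICE}$ in (4) yields the stated inequality. □

## 3. RATE AND EXTENSIONS

Since $\alpha$ depends only on $\lambda/\sigma$, the number of iterations needed to reduce the error by a given factor can be bounded before seeing the image. For the parameters $\lambda=18.6$, $\sigma=10$ used in [4], we have $\alpha<0.937$, so that in exact arithmetic every 36 iterations divide the $\ell^\infty$ error by at least 10. Inequality (4) also gives the usual stopping criterion
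$$\|u^n-\hat u_{\rm ICE}\|_\infty\le\frac{\alpha}{1-\alpha}\,\|u^n-u^{n-1}\|_\infty .$$

When $\lambda/\sigma$ is large, little is lost in (4). Suppose that some pixel $x$ has four neighbors, and let $w$ be the constant image equal to $v(x)$. The density of $X-v(x)$ is then a Laplace density, proportional to $e^{-4\beta|s|}$, reweighted by a decreasing function of $s^2$. Such a reweighting can only lower the second moment, so $\tau^2\le 2/(4\beta)^2$. By (3) and Lemma 1 with $h\equiv1$, the best $\ell^\infty$ Lipschitz constant $\alpha^*$ of $F$ satisfies $\alpha^*\ge L\ge1-\sigma^2/(2\lambda^2)$. Therefore
$$\frac{\sigma^2}{\big(\lambda+\sqrt{\lambda^2+\sigma^2}\big)^2}=1-\alpha\;\le\;1-\alpha^*\;\le\;\frac{\sigma^2}{2\lambda^2},$$
and the ratio of the right-hand side to the left-hand side tends to $2$ as $\lambda/\sigma\to\infty$.

Finally, the proof uses nothing about the grid except the number of terms in (1). Suppose that these terms carry nonnegative weights whose sum is at most $d>0$ at every pixel. Each $c_y$ is then multiplied by its weight and $4\beta$ becomes $d\beta$, so Theorem 1 holds with $\lambda$ replaced by $d\lambda/4$ in the formula for $\alpha$. This covers anisotropic TV on any finite weighted graph, including three-dimensional images ($d=6$) and mirror conventions that count some boundary edges more than once.

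## REFERENCES

[1] L. I. Rudin, S. Osher, and E. Fatemi, "Nonlinear total variation based noise removal algorithms," *Physica D*, vol. 60, pp. 259–268, 1992.

[2] C. Louchet and L. Moisan, "Posterior expectation of the total variation model: Properties and experiments," *SIAM J. Imaging Sciences*, vol. 6, pp. 2640–2684, 2013.

[3] S. Geman, K. Manbeck, and D. McClure, "A comprehensive statistical model for single-photon emission tomography," *Markov Random Fields: Theory and Applications*, pp. 93–130, 1993.

[4] C. Louchet and L. Moisan, "Total variation denoising using iterated conditional expectation," *Proc. Eur. Signal Process. Conf., Lisbon, Portugal*, 2014.

[5] R. Abergel, C. Louchet, L. Moisan, and T. Zeng, "Total variation restoration of images corrupted by Poisson noise with iterated conditional expectations," *Proc. Scale Space and Variational Methods in Computer Vision*, 2015.

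[6] S. Chewi and A.-A. Pooladian, "An entropic generalization of Caffarelli's contraction theorem via covariance inequalities," arXiv:2203.04954, 2022.

[7] R. L. Dobrushin, "Prescribing a system of random variables by conditional distributions," *Theory Probab. Appl.*, vol. 15, no. 3, pp. 458–486, 1970.

[8] J. M. Mooij and H. J. Kappen, "Sufficient conditions for convergence of the sum-product algorithm," arXiv:cs/0504030, 2005.
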